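# EXACT UNIFORM BAHADUR REMAINDERS OF NEAREST NEIGHBOR AND UNIFORM KERNEL CONDITIONAL QUANTILES WITHOUT A DESIGN DENSITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let $Z_1,\dots,Z_n$ be independent responses observed at design points in an arbitrary space. Consider a family of nearest neighbor or uniform kernel estimators of conditional quantiles in which the point, the smoothing parameter and the level may all vary. We determine, to first order, the supremum over the family of the remainder in the Bahadur representation. We assume locally regular conditional distributions and growth conditions on the cardinality and Gaussian widths of the family, but the design need not have a density or a fixed dimension.

Suppose in addition that the bias is negligible, the family is sufficiently rich, and overlapping estimators have sufficiently close targets. Then, at level $p$, the largest remainder is asymptotic in probability to $2^{1/2}3^{-3/4}\{p(1-p)\}^{-1/2}$ times the $3/2$ power of the largest linear term, whatever the design. For Euclidean balls in fixed dimension $d$ holding at least $n^\alpha$ points, with negligible bias, bounded targets and an interval of levels, we find the largest constant that a design can produce. It depends on $d$ only through $\lceil d/2\rceil$.

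## 1. Introduction

Let $Z_1,\dots,Z_n$ be independent real responses observed at design points $x_1,\dots,x_n$, and let $\xi_p(x)$ be the $p$-quantile of the conditional cdf $G(\cdot|x)$. The nearest neighbor (NN) and uniform kernel estimators of $\xi_p(x)$ are sample quantiles of the responses whose design points lie in a ball about $x$. Each is the sum of a linear statistic and a remainder. Our problem is to find the exact size of the largest remainder as $x$, $p$ and the smoothing parameter vary.

For an ordinary sample quantile this representation is due to Bahadur (1966), and Kiefer (1967) found the exact order and constant of its remainder. Bhattacharya and Gangopadhyay (1990) treated NN and kernel estimators at one point of the line, under a smooth positive design density. Their remainder is $O(n^{-3/5}\log n)$, a.s., uniformly over numbers of neighbors of order $n^{4/5}$ and bandwidths of order $n^{-1/5}$. Chaudhuri (1991) treated local polynomials. Refinements of Kiefer's type for kernel estimators appear in Xiang (1995) and Bagui and Mehra (2025).

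Uniformly in $x$, the bound $(\log n/nh^d)^{3/4}$ was proved for local polynomials by Kong, Linton and Xia (2010), and Guerre and Sabbah (2012) obtained uniformity in the level and bandwidth as well. These uniform results are upper bounds with unspecified constants, and they require a regular design density. Kpotufe (2011) and Portier (2021) give uniform upper bounds for linear NN statistics. For the related problem of directional quantiles, Ahidar-Coutrix (2026) obtained exact constants under a regular density and showed that they can change without it.

In this paper the design is subject only to growth conditions on the family of weights that it generates. Under these and local regularity of $G$, Theorem 1 identifies the largest remainder with the expectation of a Gaussian functional. Theorem 2 concerns rich families with negligible bias and close targets. For these the design drops out altogether when the largest remainder is compared with the largest linear term. Theorem 3 bounds the constant over all designs in $R^d$, for polynomially many neighbors, and gives a design attaining the bound. Theorem 4 returns to the setting of Bhattacharya and Gangopadhyay and gives the rate $n^{-3/5}(\log n)^{3/4}$, with its best constant, over a whole interval of points.

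We do not treat local polynomials or dependent responses. The results give exact sizes for families with many essentially different neighborhoods, and they do not contain the law of the iterated logarithm at a single point.

Several ingredients come from elsewhere. Lemma 1 uses Lindeberg's exchange on a smoothed maximum, as in Chatterjee (2005); see also Chernozhukov, Chetverikov and Kato (2013). It combines this with a third derivative bound of the kind used by Bach (2010), and Tropp (2026) proves a closely related comparison for eigenvalues. The disc in Section 8 is the planar case of the Dvoretzky–Milman theorem (Vershynin (2018), Section 11.3). Deheuvels and Mason (1992) derived Kiefer's constant from a similar extremal problem. Separating the observations near the quantile from the others, as in Section 6, is also the basis of the lower bound of Ahidar-Coutrix (2026).

## 2. The Main Results

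The design is regarded as fixed, and a random design is handled by conditioning. Thus $Z_1,\dots,Z_n$ are independent, with cdf's $G_i=G(\cdot|x_i)$ which we assume continuous. Everything may depend on $n$. Probabilities are outer probabilities where necessary.

Let $T=T_n$ index the estimators. To each $t\in T$ belong a level $p_t$, a target $\xi_t$, a slope $g_t$, and a weight vector $w_t$ with support $S_t$, such that
$$0\le w_{ti}\le 1/k,\qquad \sum_i w_{ti}=1 .$$
Here $k=k_n$ is common to the family. Put
$$\hat G_t(z)=\sum_i w_{ti}1(Z_i\le z),\qquad \bar G_t(z)=\sum_i w_{ti}G_i(z),\tag{1}$$
and let $\hat\xi_t$ be any statistic with
$$|\hat G_t(\hat\xi_t)-p_t|\le 1/k .\tag{2}$$
This covers the usual definitions of a sample quantile. The $k$-NN estimator at $x$ has equal weights on the smallest closed ball about $x$ containing at least $k$ design points. The kernel estimator with bandwidth $h$ has equal weights on the closed ball of radius $h/2$.

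The linear term $L_t$ and the remainder $R_t$ are defined by
$$\hat\xi_t-\xi_t=\frac{L_t+R_t}{g_t},\qquad L_t=\sum_i w_{ti}[1(Z_i>\xi_t)-(1-p_t)].\tag{3}$$
Write $b_t=EL_t$, $\sigma_t=\{p_t(1-p_t)\}^{1/2}$ and $\bar\sigma=\sup_t\sigma_t$.

Let $a=a_n>0$ be a scale, and put $j(t)=\lfloor \xi_t/a\rfloor$. Let $N$ be the number of distinct pairs $(w_t,j(t))$. Take standard normal variables $\gamma_i,\gamma_{ij}$, independent of each other and of the data, and define
$$A_t=\sum_i w_{ti}\gamma_i,\qquad B_t=\sum_i w_{ti}\gamma_{i,j(t)},\tag{4}$$
$$\Gamma=E\sup_t|A_t|,\qquad \Gamma^*=E\sup_t|B_t|,\qquad M=E\sup_t|b_t+\sigma_tA_t|^{1/2}|B_t|.\tag{5}$$
The Gaussian width $\Gamma$ depends on the weights alone.

In the conditions below, all bounds are uniform in $t$.

1. (a) $p_t$, $1-p_t$ and $g_t$ are bounded away from zero, $g_t$ is bounded, and $b_t=O(a)$.

   (b) For each fixed $K$, uniformly in $i\in S_t$ and $|u|\le K$,
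$$G_i(\xi_t)=p_t+o(1),\qquad G_i(\xi_t+ua)-G_i(\xi_t)=g_tua+o(a),$$
$$\bar G_t(\xi_t+ua)-\bar G_t(\xi_t)=g_tua+o(a^{3/2}).$$

2. (a) $a\to0$, $ka^2\to\infty$ and $\log N=o(ka^{3/2})$.

   (b) $\Gamma+\Gamma^*=O(a)$.

The next condition is used only for almost sure convergence.

3. The $Z_i$ form a single sequence, $a^2=k^{-1}\log n$, and $\log N=O(\log n)$. Whenever $n,n'\to\infty$ with $n'/n\to1$, we have $k_{n'}/k_n\to1$, and each $t\in T_n$ has a partner $t'\in T_{n'}$ with the same level, target and slope, such that $b_t-b_{t'}=o(a)$ and $\|w_t-w_{t'}\|=o(k^{-1/2})$.

Here $\|\cdot\|$ is the Euclidean norm, and vectors are padded with zeros.

**Theorem 1.** *Under conditions 1 and 2, for every $\epsilon>0$ there is $c>0$ such that, for all large $n$,*
$$P\Big[\ \big|\sup_t|R_t|-M\big|>\epsilon a^{3/2}\Big]\le \exp(-cka^2).$$
*If condition 3 also holds, then $\sup_t|R_t|=M+o(a^{3/2})$, a.s.*

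For the second theorem, let
$$\omega=\sup\{|\xi_s-\xi_t|:\ S_s\cap S_t\ne\emptyset\},\qquad \kappa=2^{1/2}3^{-3/4}.$$

**Theorem 2.** *Let conditions 1 and 2(a) hold with $a=\Gamma$. Suppose that $b_t=o(\Gamma)$ uniformly, and that every weight vector of the family occurs with every level of the family.*

*(i) If $\log(2+\omega/\Gamma)=O(k\Gamma^2)$, then $\sup_t|R_t|/M\to1$ and $\sup_t|L_t|/(\bar\sigma\Gamma)\to1$ in probability, and*
$$\{\kappa\bar\sigma^{1/2}-o(1)\}\Gamma^{3/2}\le M=O(\Gamma^{3/2}).$$

*(ii) If $\log(2+\omega/\Gamma)=o(k\Gamma^2)$, then $M\sim\kappa\bar\sigma^{1/2}\Gamma^{3/2}$, and*
$$\frac{\bar\sigma\,\sup_t|R_t|}{\sup_t|L_t|^{3/2}}\longrightarrow 2^{1/2}3^{-3/4}\quad\text{in probability.}\tag{6}$$

**Remarks.**

1. Let the design space be metric. Suppose that $t$ refers to a point $x$ and to a level $p$ in a fixed compact subset of $(0,1)$, and uses only design points within distance $r=r_n\to0$ of $x$. Suppose that $G$ and its density $g$ are Lipschitz in both arguments, with a common constant, on neighborhoods of a common size of the points $(\xi_p(x),x)$. Suppose also that $g(\xi_p(x)|x)$ is bounded away from $0$ and $\infty$.

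   Take $\xi_t$ to be the $p$-quantile of $\bar G_t$, and $g_t=\bar G_t'(\xi_t)$. Then $\xi_t=\xi_p(x)+O(r)$ and $b_t=0$, and the three errors in 1(b) are $O(r)$, $O(ra+a^2)$ and $O(a^2)$. So condition 1 holds for every $a\to0$. It also holds with $\xi_t=\xi_p(x)$ and $g_t=g(\xi_p(x)|x)$, provided $b_t=O(a)$ and $r=o(a^{1/2})$.

2. Since $\|w_t\|^2\le1/k$, both widths are at most $\{2k^{-1}\log(2N)\}^{1/2}$. Hence condition 2 holds with $a^2=k^{-1}\log n$ whenever $\log N=O(\log n)$ and $k/\log n\to\infty$.

   Euclidean balls cut at most $(n+1)^{d+1}$ subsets out of $n$ points of $R^d$, so for them $N\le(n+1)^{d+1}(2+\omega/a)$. If $\omega$ is bounded, condition 2(a) therefore holds with $a=\Gamma$ as soon as $k\Gamma^2\to\infty$ and $d\log n=O(k^{1/4})$. In particular, $d$ may grow with $n$.

3. For a single level in the setting of Remark 1, $\omega=O(r)$. The hypothesis on $\omega$ in Theorem 2(ii) then holds if $r=O(\Gamma)$, which is the usual balance between Lipschitz bias and uniform random error. For any set of levels, it holds if $\omega$ is bounded and $\log k=o(k\Gamma^2)$.

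## 3. The Largest Remainder over All Designs in $R^d$

Fix $d$ and put $m=\lceil d/2\rceil$. For $u>0$ and $v\ge0$, let
$$\Omega(u,v)=\{(s,y)\in[0,\infty)^2:\ s^2\le2u,\ \ s^2+y^2\le2(u+v)\}.$$
Elementary calculus gives
$$\Phi(u,v):=\max_{\Omega(u,v)}s^{1/2}y=\begin{cases}2^{5/4}3^{-3/4}(u+v)^{3/4},& v\le2u,\\[2pt] (2u)^{1/4}(2v)^{1/2},& v\ge 2u.\end{cases}\tag{7}$$

**Theorem 3.** *Let $k=n^{\alpha+o(1)}$ with $0<\alpha<1$, and let $a^2=k^{-1}\log n$.*

*(i) Let the design points in $R^d$ be arbitrary, and let each $w_t$ be uniform on a closed Euclidean ball containing at least $k$ of them. Assume condition 1, $b_t=o(a)$ uniformly, and $\omega/a\le n^{v+o(1)}$ for some $v\ge0$. Then condition 2 holds, and*
$$M\le\{\bar\sigma^{1/2}\,\Phi(m(1-\alpha),v)+o(1)\}\,(k^{-1}\log n)^{3/4}.\tag{8}$$
*The same bound, with $o_p(1)$, holds for $\sup_t|R_t|$.*

*(ii) There is a law $\mu$ on $[0,1]^d$, at least one half of Lebesgue measure, with the following property. Let the design be iid from $\mu$, and let the responses be uniform on $(0,1)$ and independent of it. Take the $k$-NN estimators at all $x\in[0,1]^d$ and all levels in a fixed set $\Pi\subset(0,1)$, with $\xi_t=p_t$ and $g_t=1$. Then, for almost every design sequence, equality holds in (8), with $v=0$ if $\Pi$ is a point and with $v=\alpha/2$ if $\Pi$ is a nondegenerate compact interval.*

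The value $v=\alpha/2$ is admissible in (i) whenever $\omega$ is bounded.

**Proof.** Condition 2 follows from Remark 2. By Theorem 1 and Lemma 3 below, it suffices to estimate in probability the supremum whose expectation is $M$. Put $u=m(1-\alpha)$. The Gaussian maximal inequality used in Remark 2 shows that, over polynomially many pairs $(w,j)$ with $\|w\|=o(k^{-1/2})$ uniformly,
$$\max\Big\{\Big|\sum_i w_i\gamma_i\Big|+\Big|\sum_i w_i\gamma_{ij}\Big|\Big\}=o_p(a).\tag{9}$$
The uniform weights on $S$ and $S'$ are at squared distance $|S\triangle S'|/(|S||S'|)$. Thus (9) allows us to alter each support by $o(k)$ indices.

(i) We first approximate the supports by $n^{u+o(1)}$ representatives. This is a weak form of the shallow packing lemma of Dutta, Ezra and Ghosh (2016), and we include the argument.

Clarkson and Shor (1989) proved that $n_0$ points of $R^{d+1}$ have at most $C_d\,n_0^m(k_0+1)^{d+1-m}$ subsets of size at most $k_0$ which a hyperplane strictly separates from the other points. General position is not needed, because strict separation survives a small perturbation. The map $x\mapsto(x,\|x\|^2)$ transfers this bound to subsets cut out by balls in $R^d$.

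Consider the supports with $\ell\le|S|<2\ell$, where $\ell$ is one of the $O(\log n)$ numbers $k,2k,4k,\ldots$ not exceeding $n$. Retain each index independently with probability $(\log n)^3/\ell$. There are polynomially many supports. By binomial tail bounds, with probability tending to one the retained set

- has at most $2n(\log n)^3/\ell$ elements;
- meets each of these supports in at most $4(\log n)^3$ elements;
- meets every symmetric difference of two of them that has size at least $\ell/\log n$.

Fix such a set, and choose one representative support for each trace on it. By the Clarkson–Shor bound there are at most $n^{u+o(1)}$ representatives in all. Each $w_t$ is within $(k\log n)^{-1/2}$ of the weight vector of its representative, so by (9) we may replace it by that vector. Two supports with the same representative intersect. Hence each representative occurs with at most $2+\omega/a\le n^{v+o(1)}$ values of $j$.

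The variables $A_t/a$ and $B_t/a$ are independent, with variances at most $1/\log n$. After the replacement, the probability that $|A_t|\ge sa$ and $|B_t|\ge ya$ for some $t$ is therefore at most
$$n^{o(1)}\min\{n^{u-s^2/2},\ n^{u+v-(s^2+y^2)/2}\}.$$
This tends to zero for each $(s,y)\in[0,\infty)^2$ outside $\Omega(u,v)$. Apply this to the points of a fine finite grid in a large square. It follows that all the points $(|A_t|,|B_t|)/a$ are within $o_p(1)$ of $\Omega(u,v)$, which proves (8).

(ii) We use Lenz's configuration of orthogonal circles. For $1\le e\le m$ and $0\le\phi\le1$, let $y_e(\phi)\in R^{2m}$ have $(\cos\phi,\sin\phi)$ as its $e$th pair of coordinates and zeros elsewhere. These points form $m$ arcs on the unit sphere. For $\phi_1,\dots,\phi_m\in[0,1]$ and $0<\psi\le1$, the spherical cap
$$\Big\{y:\ \Big\langle y,\sum_e y_e(\phi_e)\Big\rangle\ge\cos\psi\Big\}$$
meets the $e$th arc exactly where $|\phi-\phi_e|\le\psi$.

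All these caps stay a fixed distance from $(-1,0,\dots,0)$. Stereographic projection from that point turns them into closed balls of $R^{2m-1}$. Since $2m-1\le d$, we may extend these to balls of $R^d$ with the same centers and radii, all contained in one ball $\mathcal B$. Let $\nu$ be the image of the uniform law on the arcs.

Choose disjoint balls $\mathcal B_q\subset[0,1]^d$, $q\ge1$, of volume at most $e^{-q}$. Let $\nu_q$ be the image of $\nu$ under a similarity of $\mathcal B$ onto $\mathcal B_q$, and put
$$\mu=\tfrac12\,\mathrm{Leb}+\sum_{q\ge1}\frac{\nu_q}{2q(q+1)} .$$

Given $n$, take $q=\lceil\log n\rceil$. Cut each arc of $\nu_q$ into subarcs which receive mass $(1+1/\log n)k/(mn)$ from the $q$th term of the sum, discarding what is left over. The sample points drawn from that term and lying in one subarc form a *block*. Each arc carries $n^{u/m+o(1)}$ blocks.

By Bernstein's inequality, almost surely for large $n$, every block has between $k/m$ and $(1+2/\log n)k/m$ members, and $\mathcal B_q$ contains $O(\log n)$ points drawn from the other terms of $\mu$. For any choice of one block on each arc, some ball therefore contains these blocks and only $O(\log n)$ other sample points. It contains the $k$-NN set of its center, which consequently differs from the union of the blocks by $o(k)$ indices.

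Fix $s,y>0$ with $s^2<2u$ and $s^2+y^2<2(u+v)$. Call a block good if $k^{-1}\sum\gamma_i\ge sa/m$, the sum being over the block. This has probability $n^{-s^2/(2m)+o(1)}$. So, with probability tending to one, each arc has at least $n^{(2u-s^2)/(2m)+o(1)}$ good blocks.

Condition on such an outcome and fix $j$. The probability that every arc has a good block with $k^{-1}\sum\gamma_{ij}\ge ya/m$ is at least
$$n^{\min\{0,\ u-(s^2+y^2)/2\}+o(1)},$$
and it tends to one if $s^2+y^2<2u$. These events are independent for different $j$. If $\Pi$ is an interval, the levels with $\sigma_t\ge\bar\sigma-\epsilon$ supply $n^{\alpha/2+o(1)}$ values of $j$. In both cases, then, one of the events occurs with probability tending to one.

By (9), there is then a $t$ with $\sigma_t\ge\bar\sigma-\epsilon$, $A_t\ge(s-o_p(1))a$ and $B_t\ge(y-o_p(1))a$. Let $\epsilon\to0$, and let $(s,y)$ approach the maximizer in (7). This gives the lower bound. The upper bound is (i), whose hypotheses plainly hold here. □

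## 4. NN Estimators with Varying $x$ and $k$, and Kernel Estimators with Varying $x$ and Bandwidth

Let $(X_i,Z_i)$ be iid in $R^2$ with continuous conditional cdf's. Fix $p$ and a nondegenerate compact interval $\mathcal X$ on which $\xi(x)=\xi_p(x)$ is continuous. Assume that $X$ has a density $f$ which is positive and Lipschitz near $\mathcal X$. Assume also that, near the graph of $\xi$ over $\mathcal X$, the function $G$ is continuously differentiable, $g=G_z$ is positive and Lipschitz, and $G_{xx}$ is bounded. The conditions of Bhattacharya and Gangopadhyay (1990) at $x_0$ imply these on a small interval about $x_0$.

Fix $0<c_1<c_2$. We consider two families, with $x\in\mathcal X$, $\xi_t=\xi(x)$ and $g_t=g(\xi(x)|x)$:

- the NN estimators using between $[c_1n^{4/5}]$ and $[c_2n^{4/5}]$ neighbors, for which we put $\tau=c_1$;
- the kernel estimators with $c_1n^{-1/5}\le h\le c_2n^{-1/5}$, for which we put $\tau=c_1\min_{\mathcal X}f$.

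**Theorem 4.** *Under these assumptions, for either family,*
$$\limsup_{n\to\infty}\ \frac{n^{3/5}}{(\log n)^{3/4}}\sup_t|R_t|\le\frac{4\{p(1-p)\}^{1/4}}{(15\tau)^{3/4}},\quad\text{a.s.}$$
*If $\xi$ is constant on no subinterval of $\mathcal X$, then the limit exists a.s. and equals the right side.*

**Proof.** Apply Bernstein's inequality on a grid of mesh $1/n$. Almost surely, uniformly over intervals $I$ of length $O(n^{-1/5})$ near $\mathcal X$, the number $\#I$ of $X_1,\dots,X_n$ in $I$ satisfies
$$\#I=n\int_If+O(n^{2/5}\log n).\tag{10}$$
Fix a design sequence with distinct points and this property. Take $k=(1-1/\log n)\tau n^{4/5}$ and $a^2=k^{-1}\log n$. Every window $[x-r,x+r]$ in the family has $r=O(n^{-1/5})=o(a^{1/2})$ and contains at least $k$ points. Moreover,
$$\sum_{i\in S_t}(X_i-x)=\int_0^r\{\#(x+y,x+r]-\#[x-r,x-y)\}\,dy=O(n^{2/5}).$$
Expanding $G(\xi(x)|X_i)$ about $x$ gives $b_t=O(n^{-2/5})=o(a)$. So condition 1 holds by Remark 1.

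For condition 3, give $t$ the partner with the same $x$ and the nearest admissible smoothing parameter. By (10), the two radii are asymptotically equal and the two supports differ by $o(k)$ indices.

The function $\xi$ is continuously differentiable, so $\omega=O(n^{-1/5})$. Thus Theorem 3(i) applies with $m=1$, $\alpha=4/5$ and $v=1/5$. Since $\Phi(1/5,1/5)=4\cdot15^{-3/4}$, the upper bound follows from (8) and the second part of Theorem 1.

Under the additional hypothesis, $\{\xi'\ne0\}$ is open and dense in $\mathcal X$. We can therefore choose intervals $\mathcal X_n\subset\mathcal X$, of length at least $1/\log n$, on which $|\xi'|\ge1/\log n$ and $f\le\min_{\mathcal X} f+o(1)$. Use the smallest smoothing parameter, and pick $n^{1/5+o(1)}$ points of $\mathcal X_n$ with disjoint supports. Each support has $(1+o(1))k$ elements.

Let $s,y>0$ satisfy $s^2<2/5$ and $s^2+y^2<4/5$. With probability tending to one, $n^{1/5-s^2/2+o(1)}$ of the chosen points have $A_t\ge sa$. Moving such a point by at most $n^{-1/5}/\log n$ changes its support by $o(k)$ indices, while $j(t)$ runs through $n^{1/5+o(1)}$ values. By (9) we may keep the weights unmoved.

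This gives $n^{2/5-s^2/2+o(1)}$ independent trials of the event $B_t\ge ya$, each with probability $n^{-y^2/2+o(1)}$. With probability tending to one, some trial succeeds. Hence equality holds in (8), and Theorem 1 completes the proof. □

**Remarks.**

4. The two proofs above also show that $\Gamma\sim(2/5)^{1/2}a$ here. In the case of equality in Theorem 4, the ratio in (6) therefore tends to $2^{3/4}\kappa$. So $o$ cannot be replaced by $O$ in Theorem 2(ii).

5. Bhattacharya and Gangopadhyay write the linear term at $x_0$, for $k$ neighbors, as an explicit bias $\beta(\xi)(k/n)^2$ plus a sum over transformed responses $Z^*_{ni}$. Their form follows from ours. Given the distances $|X_i-x_0|$, the differences $1(Z_{ni}>\xi)-1(Z^*_{ni}>\xi)$, $i\le k$, are independent. By their expansions of the conditional cdf and of the mean squared distance, each is nonzero with probability $O(n^{-2/5})$, and their average has mean $g(\xi|x_0)\beta(\xi)(k/n)^2+O(n^{-3/5})$. By Bernstein's inequality the average deviates from its mean by $O(n^{-3/5}(\log n)^{1/2})$, a.s., uniformly in $k$. Thus Theorem 4 implies their Theorem N1 with $(\log n)^{3/4}$ in place of $\log n$.

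## 5. Proof of Theorem 1: Preliminary Lemmas

The remainder is essentially an increment of $\hat G_t-\bar G_t$ over an interval whose length is proportional to $|L_t|$. We shall make the increment and the length independent, and then replace them by Gaussian variables one at a time.

Put $\lambda=ka^2$. An event holds *with high probability* (whp) if its complement has probability at most $e^{-c\lambda}$, for some $c>0$ and all large $n$. We write $V=o_*(r)$ if $|V|\le\epsilon r$ whp for every $\epsilon>0$. Such a statement is *uniform* over subfamilies $T'$ if $c$ and the threshold for $n$ do not depend on $T'$.

Let $V$ be the supremum of countably many sums $\sum_if_i(\zeta_i)$, where the $\zeta_i$ are independent. Suppose that the terms are centered and bounded in absolute value by $1/k$, and that each sum has variance at most $s^2$. Theorems 1.1 and 1.2 of Klein and Rio (2005) give
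$$P[|V-EV|\ge x]\le2\exp\Big\{-\frac{x^2}{2s^2+(4EV+3x)/k}\Big\}.$$
For a supremum of centered jointly Gaussian variables with variances at most $s^2$, Gaussian concentration gives the bound $2\exp(-x^2/2s^2)$. In both cases, for $\rho=1$ or $\rho=a$,
$$s^2=O(\rho/k)\ \text{ and }\ EV=O(a\rho^{1/2})\quad\text{imply}\quad V=EV+o_*(a\rho^{1/2}).\tag{11}$$

**Lemma 1.** *Let $(v_\ell,j_\ell)$, $1\le\ell\le N_0$, be pairs with $v_\ell\in[-1/k,1/k]^n$. For a finite array $y=(y_{ij})$, put $Q(y)=\max_\ell\sum_iv_{\ell i}\,y_{i,j_\ell}$. Let $Y$ and $Y'$ be arrays with independent centered rows, such that $|Y_{ij}|\le1$ and each row $Y_i'$ is Gaussian with $E\|Y_i'\|^2\le1$. There are absolute constants $C,\theta_0>0$ with the following property. If $0<\theta\le\theta_0$ and*
$$(1-\theta)\operatorname{Cov}Y_i'\le\operatorname{Cov}Y_i\le(1+\theta)\operatorname{Cov}Y_i'\quad\text{for all }i,$$
*then*
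$$|EQ(Y)-EQ(Y')|\le C\theta\,EQ(Y')+\frac{\log N_0}{\theta k}.$$

**Proof.** Let
$$F(y)=(\theta k)^{-1}\log\sum_\ell\exp\Big(\theta k\sum_iv_{\ell i}\,y_{i,j_\ell}\Big),$$
so that $Q\le F\le Q+(\theta k)^{-1}\log N_0$. Fix all rows but the $i$th. Let $\varphi$ be the resulting convex function of that row, and let $H$ be its Hessian form at $0$.

For a row $z$, put $\psi(r)=\varphi(rz)$. Then $\psi''/(\theta k)$ and $\psi'''/(\theta k)^2$ are the variance and the third central moment of a variable bounded by $\|z\|_\infty/k$. Hence $|\psi'''|\le2\theta\|z\|_\infty\psi''$. Integrating,
$$|\varphi(z)-\varphi(0)-\nabla\varphi(0)\cdot z-\tfrac12H(z)|\le\tfrac12H(z)\,(e^{2\theta\|z\|_\infty}-1).$$
With the covariance assumption, this gives
$$E\varphi(Y_i)-\varphi(0)=\tfrac12\{1+O(\theta)\}EH(Y_i').$$

For the Gaussian row, $EH(Y_i')^2\le3\{EH(Y_i')\}^2$ and $E\exp(\|Y_i'\|^2/4)\le\sqrt2$. By the Cauchy–Schwarz inequality, for $0\le r\le2$,
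$$E\varphi(rY_i')-\varphi(0)=\tfrac12r^2\{1+O(\theta)\}EH(Y_i').$$
All the implied constants are absolute. For suitable $C$ and $\theta_0$, therefore,
$$E\varphi((1-C\theta)Y_i')\le E\varphi(Y_i)\le E\varphi((1+C\theta)Y_i').$$
Exchanging the rows one at a time gives $EF((1-C\theta)Y')\le EF(Y)\le EF((1+C\theta)Y')$. The lemma follows because $Q$ is positively homogeneous. □

**Lemma 2.** *Let $\zeta_1,\dots,\zeta_n$ be independent. For each $i$, let $V_i$ be a real function of $\zeta_i$, and let $E_{ij}$ be disjoint events determined by $\zeta_i$, each of probability at most $\pi$. Then*
$$E\sup_{t,u}\Big|\sum_iw_{ti}\{1(E_{i,j(t)},V_i\le u)-P(E_{i,j(t)},V_i\le u)\}\Big|\le C\Big\{\pi^{1/2}\Gamma^*+\frac{\log(2N)}k\Big\}.$$
*If a single event $E_i$ is used for all $t$, the same holds with $\Gamma$ in place of $\Gamma^*$.*

**Proof.** Symmetrize with independent signs $\varepsilon_i$, at the cost of a factor 2. Given the $\zeta_i$, arrange the indices in increasing order of $V_i$. As $u$ varies, we then have partial sums of independent symmetric vectors indexed by $t$. Lévy's inequality removes the supremum over $u$, at the cost of another factor 2.

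It remains to bound $E\sup_t|\sum_iw_{ti}\varepsilon_i1(E_{i,j(t)})|$. Apply Lemma 1 with $\theta=\theta_0$ to the pairs $(\pm w_t,j(t))$, taking
$$Y_{ij}=\varepsilon_i1(E_{ij}),\qquad Y'_{ij}=P(E_{ij})^{1/2}\gamma_{ij}.$$
The covariances agree. By Jensen's inequality, raising each Gaussian variance to $\pi$ can only increase $EQ(Y')$, so $EQ(Y')\le\pi^{1/2}\Gamma^*$. For the last assertion, use arrays with one column. □

For nonempty $T'\subset T$, put $\Psi(T')=\sup_{t\in T'}|b_t+\sigma_tA_t|^{1/2}|B_t|$.

**Lemma 3.** *Under conditions 1(a) and 2, $\Psi(T')=E\Psi(T')+o_*(a^{3/2})$ uniformly in $T'$. The same is true when $B$ is replaced by an independent copy of $A$.*

**Proof.** By (11), the points $((b_t+\sigma_tA_t)/a,\ B_t/a)$, $t\in T$, lie whp in a fixed square. Choose a bounded Lipschitz function on the plane which is within $\epsilon$ of $|x|^{1/2}|y|$ on this square.

Its supremum over the points with $t\in T'$ is a Lipschitz function of the $\gamma$'s with constant $O(\lambda^{-1/2})$, because $\|w_t\|^2\le1/k$. By Gaussian concentration, this supremum is within $o_*(1)$ of its mean. Finally, $\Psi(T')\le\Psi(T)$, and $\Psi(T)/a^{3/2}$ is bounded in $L^2$. So that mean differs from $E\Psi(T')/a^{3/2}$ by at most $\epsilon+o(1)$. □

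## 6. Proof of Theorem 1: Homogeneous Families

Fix $C_0$ with $|b_t|+\Gamma+\Gamma^*\le(C_0-1)a$, and an integer $K\ge2+C_0/g_t$, for all $t$ and all large $n$. Call a subfamily *$\delta$-homogeneous* if $j(t)$ is constant modulo $3K$ on it, and each of
$$p_t,\qquad g_t,\qquad b_t/a,\qquad \xi_t/a-j(t)$$
varies on it by at most $\delta$. Subfamilies inherit conditions 1 and 2 with the same constants. Throughout this section we assume that $T$ itself is $\delta_n$-homogeneous, with $\delta_n\to0$.

Let $p,g,b,\sigma,u_0$ be the values of $p_t,g_t,b_t,\sigma_t,\xi_t/a-j(t)$ at one member of $T$, and put $z_j=(j+u_0)a$. Then $\xi_t=z_{j(t)}+o(a)$. For the values of $j$ that occur, the intervals $[z_j-Ka,z_j+Ka]$ are disjoint.

Call $(i,j)$ *active* if $i\in S_t$ and $j=j(t)$ for some $t$. By condition 1(b), uniformly over active pairs and $|u|\le K$,
$$G_i(z_j+ua)-G_i(z_j)=gua+o(a).\tag{12}$$
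There is also $\eta=\eta_n\to0$ such that, for active pairs, $G_i$ maps $[z_j-Ka,z_j+Ka]$ into
$$W=(p-\eta p,\ p+\eta(1-p)).$$

The variables $U_i=G_i(Z_i)$ are independent and uniform. Almost surely, for all $z$, $Z_i\le z$ if and only if $U_i\le G_i(z)$. Let $\chi_i=1(U_i\le p)$ if $U_i\notin W$. If $U_i\in W$, let $\chi_i$ be a new independent Bernoulli($p$) variable. The choice of $W$ gives $P[U_i\le p\mid U_i\notin W]=p$. Hence the $\chi_i$ are iid Bernoulli($p$) and independent of the variables $U_i1(U_i\in W)$.

With $D_t=\hat G_t-\bar G_t$, define
$$\tilde L_t=b+\sum_iw_{ti}(p-\chi_i),\qquad H_t(u)=D_t(z_{j(t)}+ua)-D_t(z_{j(t)}),\quad|u|\le K.$$
The process $H$ is a function of the variables $U_i1(U_i\in W)$. Thus *the four processes $\tilde L$, $H$, $A$ and $B$ are independent.*

**Lemma 4.** *Uniformly over nonempty $T'\subset T$, and for each fixed $u\in[-K,K]$,*
$$\max_{T'}|\tilde L_t|=\max_{T'}|b+\sigma A_t|+o_*(a),\tag{13}$$
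$$\max_{T'}|H_t(u)|=(g|u|a)^{1/2}\max_{T'}|B_t|+o_*(a^{3/2}).\tag{14}$$
*Moreover, there is $C$ such that, for each fixed $\delta\in\{1,\frac12,\frac13,\dots\}$, whp*
$$\sup_t\ \sup_{|u-u'|\le\delta}|H_t(u)-H_t(u')|\le C\delta^{1/2}a^{3/2}.\tag{15}$$

**Proof.** In Lemma 1, let $\theta\to0$ so slowly that $\log(2N)/(\theta k)=o(a^{3/2})$. With one column, $Y_i=p-\chi_i$ and $Y_i'=\sigma\gamma_i$, we obtain for either sign
$$E\max_{T'}\{\pm(\tilde L_t-b)\}=\sigma E\max_{T'}(\pm A_t)+o(a).$$
By (11), all four maxima are within $o_*(a)$ of their means. This gives (13).

For (14) we may assume $u\ne0$. Let $I_j$ be the interval between $z_j$ and $z_j+ua$, and let $\pi_{ij}=P[Z_i\in I_j]$. For active pairs put
$$Y_{ij}=1(Z_i\in I_j)-\pi_{ij},\qquad Y'_{ij}=(g|u|a)^{1/2}\gamma_{ij},$$
and set the other entries equal to zero.

Fix $i$ and consider the active $j$. By (12), $\pi_{ij}\sim g|u|a$ uniformly. The events $\{Z_i\in I_j\}$ are disjoint and lie in $\{U_i\in W\}$, so $\sum_j\pi_{ij}\le\eta$. Hence $E\|Y_i'\|^2\le1$ for large $n$. By the Cauchy–Schwarz inequality, the covariance matrix $\operatorname{diag}(\pi_{ij})-(\pi_{ij}\pi_{ij'})$ lies between $(1-\eta)\operatorname{diag}(\pi_{ij})$ and $\operatorname{diag}(\pi_{ij})$.

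If $\theta\to0$ slowly enough, Lemma 1 therefore applies to the pairs $(\pm w_t,j(t))$, $t\in T'$. It shows that the main terms on the two sides of (14) have means differing by $o(a^{3/2})$. Now use (11) with $\rho=a$.

For (15), divide $[-K,K]$ into cells of length $\delta$. For one cell and an active pair, let $E_{ij}$ be the event that $(Z_i-z_j)/a$ lies in the cell, and on this event let $V_i=(Z_i-z_j)/a$. Let the other $E_{ij}$ be empty. Lemma 2 with $\pi=2g\delta a$, followed by (11), bounds whp the oscillation of all the $H_t$ on the cell by $C\delta^{1/2}a^{3/2}$. The number of cells is fixed, so (15) follows. □

By (11) and (13), whp $\sup_t|\tilde L_t|\le C_0a$ and $\sup_t|B_t|\le C_0a$. In particular, whp all the numbers $\tilde u_t=\tilde L_t/(ga)$ lie in $[-K+2,K-2]$.

**Lemma 5.** *$\sup_t|L_t-\tilde L_t|=o_*(a)$, and $\sup_t|R_t+H_t(\tilde u_t)|=o_*(a^{3/2})$.*

**Proof.** The mean of $L_t-\tilde L_t$ is $b_t-b=o(a)$. Its random part is $\sum_iw_{ti}\{\chi_i-1(Z_i\le\xi_t)\}$. For $i\in S_t$ we have $G_i(\xi_t)\in W$, and so
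$$\chi_i-1(Z_i\le\xi_t)=1(U_i\in W,\chi_i=1)-1(U_i\in W,Z_i\le\xi_t).$$
Apply the last part of Lemma 2 to each term, with $\pi=\eta$. The centered sums are bounded by suprema whose expectations are $O(\eta^{1/2}\Gamma+k^{-1}\log(2N))=o(a)$. By (11), the first assertion follows.

Next, condition 1(b) gives, uniformly in $t$ and bounded $u$,
$$\hat G_t(\xi_t+ua)-p_t=g_tua-L_t+\{D_t(\xi_t+ua)-D_t(\xi_t)\}+o(a^{3/2}).\tag{16}$$
For $|u|\le K-1$, the term in braces is $H_t(u+e_t)-H_t(e_t)$, where $e_t=(\xi_t-z_{j(t)})/a=o(1)$. By (15) it is whp $O(a^{3/2})$. The right side of (16) is therefore $ga(u-\tilde u_t)+o_*(a)$, uniformly in $t$ and these $u$.

Since $1/k=o(a^{3/2})$ and $\hat G_t$ is monotone, (2) shows that whp every $u_t=(\hat\xi_t-\xi_t)/a$ lies in $[-K+1,K-1]$. Put $u=u_t$ in (16). Uniformly in $t$, we obtain
$$u_t=\tilde u_t+o_*(1),\qquad R_t=-H_t(u_t+e_t)+H_t(e_t)+o(a^{3/2}).$$
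The second assertion now follows from (15), because $H_t(0)=0$ and $\delta$ is arbitrary. □

**Lemma 6.** *$\sup_t|R_t|=M+o_*(a^{3/2})$, and*
$$\sup_t|L_t|=E\sup_t|b_t+\sigma_tA_t|+o_*(a).\tag{17}$$

**Proof.** Fix $\delta$ as in (15), and consider the sets
$$T_l=\{t:\ l\delta\le\tilde u_t<(l+1)\delta\},\qquad |l\delta|\le K-1 .$$
Their number is fixed, and whp they cover $T$. They depend only on $\tilde L$, which is independent of $(H,B)$. Since (14) is uniform in $T'$, we may condition on $\tilde L$ and apply it to each nonempty $T_l$ with $u=l\delta$. Together with (15) and the bound on $\sup_t|B_t|$, this gives whp
$$\Big|\sup_t|H_t(\tilde u_t)|-\sup_t|\tilde L_t|^{1/2}|B_t|\Big|\le C\delta^{1/2}a^{3/2}.$$

Now reverse the roles. The sets
$$\{t:\ l\delta\le|B_t|/a<(l+1)\delta\},\qquad 0\le l\delta\le C_0,$$
cover $T$ whp and depend only on $B$, which is independent of $(\tilde L,A)$. Condition on $B$ and apply (13) to each nonempty one. This gives whp
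$$\Big|\sup_t|\tilde L_t|^{1/2}|B_t|-\sup_t|b+\sigma A_t|^{1/2}|B_t|\Big|\le C\delta a^{3/2}.$$

In both displays $C$ does not depend on $\delta$. By homogeneity, replacing $b,\sigma$ by $b_t,\sigma_t$ changes the last supremum by $o_*(a^{3/2})$. Lemmas 5 and 3 now give the first assertion. Formula (17) follows from Lemma 5, (13) and Gaussian concentration. □

## 7. Proof of Theorem 1: Conclusion

Let $T$ now be general, and fix $\epsilon>0$. We claim that there is an integer $l$ such that, for all $n\ge l$, every nonempty $(1/l)$-homogeneous $T'\subset T$ satisfies
$$P\Big[\ \big|\sup_{T'}|R_t|-E\Psi(T')\big|>\epsilon a^{3/2}\Big]\le e^{-\lambda/l}.$$
Otherwise we could choose a violating subfamily for each $l$, with sample sizes tending to infinity. Along a subsequence, these subfamilies would contradict Lemma 6.

By condition 1(a), $T$ is the union of a bounded number of $(1/l)$-homogeneous subfamilies. Hence whp $\sup_t|R_t|$ is within $\epsilon a^{3/2}$ of the largest of the corresponding $E\Psi(T')$. By Lemma 3, applied to these subfamilies and to $T$, that largest value is $M+o(a^{3/2})$. This proves the first part of Theorem 1. The same argument extends (17) to general $T$.

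Now assume condition 3, so that $\lambda=\log n$. Let $n_l=\lceil\exp\sqrt l\,\rceil$. By the first part and the Borel–Cantelli lemma, the almost sure assertion holds along $n_l$. For $n_l\le n<n_{l+1}$ put $n'=n_l$, so that $n'/n\to1$. It suffices to show that
$$\sup_{T_n}|R_t|-\sup_{T_{n'}}|R_{t'}|=o(a^{3/2}),\quad\text{a.s.}\tag{18}$$
Indeed, (18) and the first part, applied at $n$ and at $n'$, force $M_n-M_{n'}=o(a^{3/2})$.

Consider all the pairs $(t,t')\in T_n\times T_{n'}$ supplied by condition 3 in either direction, and fix $K'$. Let $v$ be any of $w_t$, $w_{t'}$ and $w_t-w_{t'}$. Let $I$ be an interval or half-line whose finite endpoints are integer multiples of $a^2$ within $(K'+1)a$ of $\xi_t$. There are polynomially many such $(v,I)$. By Bernstein's inequality and the Borel–Cantelli lemma, almost surely for large $n$ they all satisfy
$$\Big|\sum_iv_i\{1(Z_i\in I)-P[Z_i\in I]\}\Big|\le C\{(k\pi)^{1/2}\|v\|\,a+a^2\},$$
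where $\pi=\max\{P[Z_i\in I]:v_i\ne0\}$. For a bounded interval, condition 1(b) gives $\pi\le C|I|+o(a)$.

Between neighboring grid points, $\bar G_t$ increases by $o(a^{3/2})$. By the last display, so does $\hat G_t$, and the same is true for $t'$. We may therefore leave the grid. Uniformly over the pairs and over $z,z'$ within $K'a$ of $\xi_t$, we obtain
$$L_t=O(a),\qquad L_t-L_{t'}=o(a),$$
$$|D_t(z)-D_t(z')|\le Ca|z-z'|^{1/2}+o(a^{3/2}),$$
$$(D_t-D_{t'})(z)-(D_t-D_{t'})(z')=o(a^{3/2}).$$

Identity (16) did not use homogeneity. Take $K'$ large and argue as in Lemma 5. This gives
$$\hat\xi_t-\xi_t=L_t/g_t+o(a),\qquad R_t=D_t(\xi_t)-D_t(\hat\xi_t)+o(a^{3/2}),$$
and likewise for $t'$. Thus $\hat\xi_t-\hat\xi_{t'}=o(a)$, and the bounds above yield $R_t-R_{t'}=o(a^{3/2})$ uniformly. Every member of $T_n$ and of $T_{n'}$ belongs to a pair, so (18) follows. □

## 8. Proof of Theorem 2

Here $a=\Gamma$. Let $J=\lceil\omega/a\rceil+2$, and divide $T$ into at most $J$ nonempty classes $T_r$ according to the residue of $j(t)$ modulo $J$. If $s$ and $t$ are in one class and $j(s)\ne j(t)$, then $|\xi_s-\xi_t|>\omega$, so $S_s$ and $S_t$ are disjoint. On each class, therefore, $B$ has the same covariance as $A$.

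Gaussian concentration for the suprema over the classes now gives
$$\Gamma^*\le\Gamma+(2k^{-1}\log J)^{1/2}=O(\Gamma).$$
So condition 2(b) holds and Theorem 1 applies. Since $A$ and $B$ are independent, $M=O(\Gamma^{3/2})$. By (17), $\sup_t|L_t|=\{\bar\sigma+o_p(1)\}\Gamma$.

Let $A'$ be an independent copy of $A$, and put $c_t=|b_t+\sigma_tA_t|^{1/2}$. By (11), both $\sup_tA_t$ and $\sup_t(-A_t)$ equal $E\sup_tA_t+o_*(\Gamma)$. Their maximum is $\Gamma+o_*(\Gamma)$, so $E\sup_tA_t\sim\Gamma$. For each angle $\phi$, the process $A\cos\phi+A'\sin\phi$ has the law of $A$. Hence
$$\sup_t(A_t\cos\phi+A_t'\sin\phi)=\{1+o_p(1)\}\Gamma.\tag{19}$$

Apply (19) to a fine finite set of angles. This shows that the planar set $\{(A_t,A_t')/\Gamma:t\in T\}$ lies in a disc of radius $1+o_p(1)$ about the origin. By (19), it also contains a point whose projection on any given direction is $1-o_p(1)$. Such a point is within $o_p(1)$ of the corresponding point of the unit circle.

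The maximum of $|x|^{1/2}|y|$ on the unit disc is $\kappa$, attained at $(3^{-1/2},(2/3)^{1/2})$. Recall that $b_t=o(\Gamma)$ and that every weight vector occurs with every level. It follows that $\sup_tc_tA_t'$ and $\sup_tc_t|A_t'|$ are both $\{\kappa\bar\sigma^{1/2}+o_p(1)\}\Gamma^{3/2}$. After division by $\Gamma^{3/2}$ they are bounded in $L^2$, so
$$E\sup_tc_tA_t'\ \sim\ E\sup_tc_t|A_t'|\ \sim\ \kappa\bar\sigma^{1/2}\Gamma^{3/2}.\tag{20}$$

Given $A$, the Gaussian processes $c_tB_t$ and $c_tA_t'$ have equal variances. Since the weights are nonnegative,
$$\operatorname{Cov}(B_s,B_t)=1(j(s)=j(t))\langle w_s,w_t\rangle\le\operatorname{Cov}(A_s',A_t').$$
Slepian's inequality gives $M\ge E\sup_tc_tB_t\ge E\sup_tc_tA_t'$. With (20) and Theorem 1, this proves (i).

Under the hypothesis of (ii), $J=e^{o(\lambda)}$. On each class, $\Psi(T_r)$ and $\sup_{T_r}c_t|A_t'|$ have the same law. Lemma 3 is uniform over subfamilies, so a union bound over the classes shows that $\Psi(T)$ and $\sup_Tc_t|A_t'|$ both equal
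$$\max_rE\Psi(T_r)+o_*(\Gamma^{3/2}).$$
By Lemma 3 again, their expectations differ by $o(\Gamma^{3/2})$. Now (20) gives $M\sim\kappa\bar\sigma^{1/2}\Gamma^{3/2}$, and (6) follows from (i). □
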